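# Moment Analysis of a Matrix Latent Decomposition Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix latent decomposition model describes a population of networks by low-rank matrices with Gaussian eigenvalues and von Mises-Fisher eigenvectors, observed with noise. We ask how much of this model can be recovered from the mean and the covariance of the networks. We show that these two moments determine every parameter when the concentrations are positive and the corank is at least two. The concentrations are the solution of a concave program. The proof relies on two new properties of the von Mises-Fisher distribution: its diagonal coefficients satisfy Griffiths-Ginibre correlation inequalities, and its normalizing constant, the function ${}_0F_1$ of a matrix argument, is strictly log-concave on the positive semi-definite cone. We also find the exact number of moments needed when some concentrations vanish, and the minimax estimation rate at every noise level.

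**Mathematics Subject Classification.** 62H11, 62F10, 60E15, 33C70.

*Keywords and phrases:* Stiefel manifold, method of moments, identifiability, correlation inequalities, Bessel function of matrix argument, minimax rate.

## 1. Introduction

The simplest summary of a data set of networks consists of the average network and the covariance between its edges. Hierarchical models aim at a finer description. In the model of Mantoux *et al.* [11], each network is a weighted sum of $p$ orthogonal rank one patterns, and both the weights and the patterns are random. The resulting distribution is concentrated around a curved set of low-rank matrices, and one would expect two moments to miss part of its structure.

Mantoux, Durrleman and Allassonnière [12] proved that this model is identifiable from the whole distribution of the observations. Within their proof, they consider recovering the modal patterns from the second moments of the eigenvectors. They abandon this route because it requires comparing derivatives of the von Mises-Fisher normalizing constant, which they can only do for large concentrations. They use instead a linear independence theorem for mixtures, which gives no inversion procedure.

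In this paper, we establish the missing comparisons and show that the mean and the covariance miss nothing. We first prove that the diagonal coefficients of a von Mises-Fisher matrix are positively correlated, in a strong sense (Theorem 3.1). We deduce that ${}_0F_1(n/2;\cdot)$ is strictly log-concave (Theorem 4.1). This settles the question left aside in [12], with a sharp spectral gap (Proposition 4.3). We then describe exactly which parameters share their moments up to any given order $k\ge 2$ (Theorem 5.1). In particular, two moments identify the model, with no genericity or separation assumption on the eigenvalues or on the positive concentrations. Finally, we show that matching two moments estimates the model at the optimal squared rate $(1+\sigma_\varepsilon^4)/N$, where $\sigma_\varepsilon$ is the noise level and $N$ the number of networks (Theorem 6.1).

### Notations

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$.

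- $\mathcal V_{np}$ is the Stiefel manifold, $O_n$ the orthogonal group and $[\mathrm dQ]$ its Haar probability measure. The columns of $X,M,F$ are $x_i,m_i,f_i$.
- $\mathcal S_n^+$ is the cone of positive semi-definite $n\times n$ matrices. Vectors, matrices and tensors carry the Euclidean (Frobenius) inner product and norm.
- For $I\subset[n]$, we write $s^I=\prod_{i\in I}s_i$. The sets $I+i$, $I-i$ and $I\triangle i$ are obtained by adding, removing and switching the element $i$.
- $\Delta_I=\det Q_{II}$ is a principal minor of $Q$, with $\Delta_\varnothing=1$.
- $\mathcal E=\sum_is_i\,\partial/\partial s_i$ is the Euler operator.
- An entire function has *non-negative coefficients* if all its Taylor coefficients at $0$ are non-negative.

## 2. A statistical model and its moments

### 2.1. Model definition

Let $1\le p<n$. As in Section 2.1.1 of [12], an observation is
$$A=B+\varepsilon,\qquad B=X\,\mathrm{Diag}(\lambda)X^\top,$$
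where $X,\lambda,\varepsilon$ are independent and $\lambda\sim\mathcal N(\mu,\sigma_\lambda^2I_p)$ with $\sigma_\lambda>0$. The matrix $\varepsilon$ is symmetric, with independent $\mathcal N(0,\sigma_\varepsilon^2)$ coefficients on and above the diagonal. The frame $X\in\mathcal V_{np}$ has a density proportional to $\exp\langle F,X\rangle$, where $F=M\,\mathrm{Diag}(s)$, $M\in\mathcal V_{np}$ and $s_i\ge0$.

The parameter is $\theta=(F,\mu,\sigma_\lambda,\sigma_\varepsilon)$. A *relabeling* permutes the pairs $(f_i,\mu_i)$ and changes the signs of some $f_i$. It does not affect the distribution of $A$.

### 2.2. Lifting to the orthogonal group

For $s\in\mathbb R^n$, let $Q\in O_n$ have density $e^{h(Q)}/Z(s)$, with $h(Q)=\sum_is_iQ_{ii}$. If the concentrations of the model are padded with zeros and $M$ is completed into $\bar M\in O_n$, then $X$ is distributed as the first $p$ columns of $\bar MQ$.

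Set $t_i=s_i^2$. By (A.1), $Z(s)=z(t)$ with $z(t)={}_0F_1(n/2;\mathrm{Diag}(t)/4)$. We define, for $T\in\mathcal S_n^+$ and $t\in\mathbb R_+^n$,
$$\Phi(T)=\log{}_0F_1(n/2;T/4),\qquad \phi(t)=\log z(t),\qquad b_i=2\,\partial_i\phi(t).$$
The symbol $\partial_i$ always denotes the derivative in $t_i$. The normalizing constant of $X$ is $\exp\Phi(FF^\top)$, and $\mathbb E[Q_{ii}]=s_ib_i$.

The next lemma is a form of the classical moment formulas of [9].

**Lemma 2.1.** *Let $D_{ij}=\mathbb E[Q_{ij}^2]$. For $i\ne j$,*
$$(t_i-t_j)D_{ij}=t_ib_i-t_jb_j,\qquad D_{ii}=b_i+4t_i\,\partial_i^2z/z.\tag{2.1}$$
*Moreover, $\mathbb E[x_ix_i^\top]=\bar M\,\mathrm{Diag}(D_{i1},\dots,D_{in})\bar M^\top$, and the mean projector is*
$$\Pi:=\mathbb E[XX^\top]=I_n-2(n-p)\nabla\Phi(FF^\top).\tag{2.2}$$

*Proof.* Since $Q^\top$ and $Q$ have the same distribution, $D$ is symmetric. Integrating $L_{ji}(Q_{ij}e^h)$, with the vector field $L_{ji}$ of Appendix A, gives
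$$s_ib_i=s_iD_{ij}-s_j\mathbb E[Q_{ij}Q_{ji}].$$
We multiply by $s_i$ and subtract the same identity with $i$ and $j$ exchanged. This gives the first formula in (2.1). The second is the chain rule applied to $D_{ii}=Z^{-1}\partial^2Z/\partial s_i^2$.

Conjugation by diagonal sign matrices preserves the distribution of $Q$. Each column of $Q$ thus has a diagonal second moment, which gives $\mathbb E[x_ix_i^\top]$. By (2.1) and continuity, $D_{ij}=b_i$ for all $i$ whenever $t_j=0$. Each of the last $n-p$ columns of $\bar MQ$ therefore has second moment $\bar M\,\mathrm{Diag}(b)\bar M^\top=2\nabla\Phi(FF^\top)$. The second moments of the $n$ columns sum to $I_n$, which gives (2.2). □

## 3. Correlation inequalities

The columns of $X$ interact only through the orthogonality constraint, and we need to know the sign of this interaction. Analytically, this is a total positivity question for ${}_0F_1$, of the kind raised by Perlman and Olkin [18]. Groeneboom and Truax [8] proved total positivity of order two in the eigenvalues for a $2\times2$ argument. For the function of two matrix arguments, pairwise total positivity fails in general [13, 19]. In statistical mechanics, such signs are given by the inequalities of Ginibre [7], which can fail for spins with a non-commutative symmetry group [20].

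We show that Ginibre's inequalities hold for the diagonal of $Q$, in every dimension. It is useful to treat all principal minors together. Let
$$\psi_I(s)=\int_{O_n}\Delta_I\,e^{h(Q)}[\mathrm dQ],\qquad\text{so that }\psi_\varnothing=Z.$$
Changing the sign of column $i$ shows that $\psi_I$ is odd in $s_i$ if $i\in I$, and even otherwise. By Lemma C.1, these functions satisfy the closed system
$$\big(\mathcal E+|I|(n-|I|)\big)\psi_I=\sum_{i=1}^ns_i\,\psi_{I\triangle i}.\tag{3.1}$$
First-order systems of this type are known for multivariate Bessel functions through the Knizhnik-Zamolodchikov equations [14, 16]. Our observation is that (3.1) describes a mean-field Ising ferromagnet in a transverse field $s$. We can then apply the duplication method of [7], in the basis used for the quantum XY model in Lemma 8 of [6].

**Theorem 3.1.** *For every $I\subset[n]$, the function $(u,v)\mapsto\psi_I(u+v)Z(u-v)$ on $\mathbb R^n\times\mathbb R^n$ has non-negative coefficients. If $f$ and $g$ are polynomials in $Q_{11},\dots,Q_{nn}$ with non-negative coefficients, then*
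$$s\mapsto Z(s)^2\,\mathrm{Cov}(\Delta_If,\,g)$$
*has non-negative coefficients. In particular, this covariance is non-negative on $\mathbb R_+^n$.*

*Proof.* We write (3.1) with spin operators, duplicate it, and solve it degree by degree.

**Spin representation.** Let $\mathsf e_0,\mathsf e_1$ be the canonical basis of $\mathbb R^2$. Let $\tau$ exchange these two vectors, and let $\zeta=\mathrm{Diag}(1,-1)$. We write $\tau_i,\zeta_i$ for their actions on the $i$-th factor of $(\mathbb R^2)^{\otimes n}$. Let $\mathsf e_I$ be the tensor product with $\mathsf e_1$ at the positions in $I$ and $\mathsf e_0$ elsewhere, and let $\Psi=\sum_I\psi_I\mathsf e_I$. The number $|I|(n-|I|)$ counts the pairs separated by $I$, so (3.1) becomes
$$\Big(\mathcal E+\tfrac12\sum_{i<j}(1-\zeta_i\zeta_j)\Big)\Psi=\sum_is_i\tau_i\Psi,\qquad\Psi(0)=\mathsf e_\varnothing.$$

**Duplication.** Let $G(u,v)=\Psi(u+v)\otimes\Psi(u-v)$. We mark with a prime the operators acting on the second copy, and set
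$$\tau_i^\pm=\tfrac12(\tau_i\pm\tau_i'),\qquad\zeta_i^\pm=\tfrac12(\zeta_i'\pm\zeta_i),$$
$$\mathcal J=\tfrac12\sum_{i<j}(\zeta_i\zeta_j+\zeta_i'\zeta_j')=\sum_{i<j}(\zeta_i^+\zeta_j^++\zeta_i^-\zeta_j^-).$$
The homogeneous component $G_k$ of degree $k\ge1$ of $G$ satisfies
$$\Big(k+\tbinom n2-\mathcal J\Big)G_k=2\sum_i(u_i\tau_i^++v_i\tau_i^-)\,G_{k-1}.\tag{3.2}$$

**Positivity.** On the two copies of each factor $\mathbb R^2$, we use the orthogonal basis
$$\alpha_\pm=\mathsf e_0\otimes\mathsf e_0\pm\mathsf e_1\otimes\mathsf e_1,\qquad\beta_\pm=\mathsf e_1\otimes\mathsf e_0\pm\mathsf e_0\otimes\mathsf e_1.$$
Each of the four operators exchanges two basis vectors and sends the other two to zero:
$$\tau^+:\alpha_+\leftrightarrow\beta_+,\qquad\tau^-:\alpha_-\leftrightarrow\beta_-,\qquad\zeta^+:\alpha_+\leftrightarrow\alpha_-,\qquad\zeta^-:\beta_+\leftrightarrow\beta_-.$$
Hence $\tau_i^\pm$ and $\mathcal J$ preserve the convex cone $\mathcal P$ generated by the $n$-fold tensor products of these vectors. The first expression of $\mathcal J$ shows that its operator norm is at most $\binom n2$. For $k\ge1$, the inverse of $k+\binom n2-\mathcal J$ is thus a convergent Neumann series, and it also preserves $\mathcal P$.

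We have $\mathsf e_0\otimes\mathsf e_0=(\alpha_++\alpha_-)/2$ and $\mathsf e_1\otimes\mathsf e_0=(\beta_++\beta_-)/2$. Therefore $\mathsf e_I\otimes\mathsf e_\varnothing\in\mathcal P$ for all $I$, and in particular $G_0\in\mathcal P$. By induction in (3.2), all Taylor coefficients of $G$ belong to $\mathcal P$. Two elements of $\mathcal P$ have a non-negative inner product, and $\psi_I(u+v)Z(u-v)=\langle\mathsf e_I\otimes\mathsf e_\varnothing,G\rangle$. The first claim follows.

**Covariances.** By bilinearity, we may take for $f$ and $g$ monomials with multi-indices $a$ and $c$. Then
$$Z^2\,\mathrm{Cov}(\Delta_If,g)=\partial_s^a(\partial_s^c-\partial_{s'}^c)\big[\psi_I(s)Z(s')\big]\Big|_{s'=s}.$$
With $s=u+v$ and $s'=u-v$, we have $\partial_s=(\partial_u+\partial_v)/2$ and $\partial_{s'}=(\partial_u-\partial_v)/2$. The differential operator above is thus a polynomial in $\partial_u,\partial_v$ with non-negative coefficients. Setting $v=0$ gives the second claim. □

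**Corollary 3.2.**

1. *On $\mathbb R_+^n$, the function $\psi_I/Z$ is non-negative and non-decreasing in each $s_i$.*
2. *For $i\neq j$, the function $W_{ij}=z\,\partial_i\partial_jz-\partial_iz\,\partial_jz$ of $t$ has non-negative coefficients, and $\partial_i\partial_j\phi>0$ on $\mathbb R_+^n$.*

*Proof.* Taking $v=0$ in the theorem gives $\psi_I\ge0$, and the derivative of $\psi_I/Z$ in $s_i$ is $\mathrm{Cov}(\Delta_I,Q_{ii})$. Next, $Z^2\,\mathrm{Cov}(Q_{ii},Q_{jj})=4s_is_jW_{ij}(t)$, so $W_{ij}$ has non-negative coefficients. Its constant term is given by the Haar moments:
$$4W_{ij}(0)=\mathrm{Cov}_{s=0}(Q_{ii}^2,Q_{jj}^2)=\frac{n+1}{n(n-1)(n+2)}-\frac1{n^2}=\frac{2}{n^2(n-1)(n+2)}.$$
Hence $\partial_i\partial_j\phi=W_{ij}/z^2>0$. □

## 4. Log-concavity of the normalizing constant

### 4.1. Concavity in the squared parameter

As in any exponential family, the logarithm of the normalizing constant is convex in $F$. This is the property used for inference when $X$ is observed [9, 17]. It governs $\mathbb E[X]$, which is not accessible here because the signs of the columns are lost. In view of (2.2), what we need is concavity in $FF^\top$. For a scalar argument, this follows from the classical product formula for Bessel functions. We are not aware of an earlier result for a matrix argument.

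**Theorem 4.1.** *The function $\Phi$ is strictly concave on $\mathcal S_n^+$. Moreover, $\nabla^2\Phi(T)[H,H]<0$ for every $T\in\mathcal S_n^+$ and every symmetric matrix $H\notin\mathbb RI_n$.*

*Proof.* The Hessian of $\phi$ has positive off-diagonal coefficients. We show that its row sums are non-positive, and then pass to matrices.

**Row sums.** Let $\delta=1-\sum_ib_i$. For $J\subset[n]$, let $\tilde\psi_J(s)$ be the analogue of $\psi_J$ on $O_{n+2}$, evaluated at $(s,0,0)$, and let $\tilde Z=\tilde\psi_\varnothing$. Lemma C.2 gives the factorization
$$\delta=\frac{\psi_{[n]}}{Z}\cdot\frac{\tilde\psi_{[n]}}{\tilde Z},\tag{4.1}$$
and shows that $\delta(t)>0$ exactly when all $t_i$ are positive. By Corollary 3.2, applied in dimensions $n$ and $n+2$, both factors are non-negative and non-decreasing in each variable. Hence $\sum_j\partial_i\partial_j\phi=-\frac12\partial_i\delta\le0$.

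**Diagonal directions.** For $y\in\mathbb R^n$, it follows that
$$-\nabla^2\phi[y,y]=\sum_{i<j}(\partial_i\partial_j\phi)(y_i-y_j)^2+\frac12\sum_i(\partial_i\delta)\,y_i^2.\tag{4.2}$$
This quantity is non-negative, and it is positive unless $y$ is constant.

**General directions.** By orthogonal invariance, we may take $T=\mathrm{Diag}(t)$ and use formula (A.2). The coefficient $\gamma_{ij}$ of this formula is half the average of $\nabla^2\phi[e_i-e_j,e_i-e_j]$ over the segment joining $t$ to the vector obtained by exchanging $t_i$ and $t_j$. By (4.2),
$$\gamma_{ij}<0,\qquad\text{and}\qquad b_i-b_j=2\gamma_{ij}(t_i-t_j).\tag{4.3}$$
Thus $\nabla^2\Phi(T)[H,H]\le0$, and equality requires $H\in\mathbb RI_n$.

Finally, suppose that $\Phi$ is affine on a non-trivial segment. The direction of this segment must be $I_n$. For some $t$, the derivative of $a\mapsto\phi(t+a\mathbf 1)$, which equals $(1-\delta(t+a\mathbf 1))/2$, is then constant on an interval. By analyticity, it is constant on $[-\min_it_i,+\infty)$. This is impossible, since $\delta$ vanishes at the left endpoint and is positive afterwards. □

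### 4.2. Second moments of the eigenvectors

**Corollary 4.2.** *The matrix $FF^\top$ is the unique maximizer over $\mathcal S_n^+$ of the concave function*
$$T\mapsto2(n-p)\Phi(T)-\langle I_n-\Pi,T\rangle.\tag{4.4}$$
*The eigenspace of the smallest eigenvalue of $\Pi$ is the orthogonal complement of the range of $F$.*

*Proof.* The function (4.4) is strictly concave, and its gradient vanishes at $FF^\top$ by (2.2). In the basis $\bar M$, the eigenvalues of $\Pi$ are $1-(n-p)b_i$. By (4.3), $b_i$ is largest exactly when $t_i=0$. □

We can also answer the question encountered in the proof of Theorem 3.1 of [12]. Let $\mathcal I_\nu$ denote the modified Bessel function of the first kind.

**Proposition 4.3.** *If $s_i>0$, then $m_i$ is the leading eigenvector of $\mathbb E[x_ix_i^\top]$. The gap between the two largest eigenvalues is non-decreasing in each of the other concentrations. It is at least*
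$$\mathcal I_{n/2+1}(s_i)\,/\,\mathcal I_{n/2-1}(s_i),$$
*with equality when the other concentrations vanish.*

*Proof.* For $j\ne i$, (2.1), (4.3) and continuity give $D_{ij}=b_i+2t_j\gamma_{ij}\le b_i$, with equality for $j>p$. The gap is therefore $D_{ii}-b_i=4t_i\,\partial_i^2z/z$. By Corollary 3.2,
$$\partial_j\big(\partial_i^2z/z\big)=\partial_iW_{ij}/z^2\ge0.$$
The gap is thus smallest when $t_j=0$ for all $j\neq i$. In that case $z=\Gamma(n/2)(s_i/2)^{1-n/2}\mathcal I_{n/2-1}(s_i)$, and differentiating twice in $t_i$ gives the stated ratio. □

## 5. Identifiability from moments

In multi-reference alignment, a signal is observed after a random cyclic shift. Three moments are needed when the shift is uniform, while two suffice for a generic signal when its distribution is aperiodic [1]. The theorem below shows a similar effect for random rotations of a matrix, and it holds at every parameter value. Its last step uses the uniqueness of orthogonal tensor decompositions, a standard tool for latent variable models [3].

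**Theorem 5.1.** *Let $p\le n-2$ and $k\ge2$. Two parameters $\theta,\theta'$ give the same moments $\mathbb E[A^{\otimes j}]$, $1\le j\le k$, if and only if, after a relabeling of $\theta'$:*

1. *$F=F'$, $\sigma_\lambda=\sigma_\lambda'$ and $\sigma_\varepsilon=\sigma_\varepsilon'$;*
2. *$\mu_i=\mu_i'$ whenever $s_i>0$;*
3. *$\sum_{i\le p:\,s_i=0}\mu_i^j=\sum_{i\le p:\,s_i=0}(\mu_i')^j$ for $1\le j\le k$.*

*In particular, if $s_1,\dots,s_p$ are positive, the mean and the covariance of $A$ determine $\theta$ up to relabeling. The same statements hold for $p=n-1$ when $\sigma_\varepsilon$ is known.*

*Proof.* Let $V$ be the range of $F$. We order the patterns so that the positive concentrations are $s_1,\dots,s_q$. Let $\mathcal G_V\simeq O_{n-q}$ be the group of orthogonal matrices that fix $V$ pointwise. We recover the parameters one after the other, and then prove the converse.

**Identifying $V$.** The trace $\mathrm{Tr}\,A=\sum_i\lambda_i+\mathrm{Tr}\,\varepsilon$ does not depend on $X$. Its covariance with $A$ is therefore
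$$\Sigma:=\mathbb E\big[(\mathrm{Tr}\,A-\mathbb E\,\mathrm{Tr}\,A)\,A\big]=\sigma_\lambda^2\,\Pi+\sigma_\varepsilon^2I_n.\tag{5.1}$$
By Corollary 4.2, $V^\perp$ is the eigenspace of the smallest eigenvalue of $\Sigma$.

**Identifying $\sigma_\varepsilon$.** For $y\in\mathbb R^n$, let $\omega(y)=\sum_ay_a^4$. The second moment of $A$ gives the polynomial
$$\kappa(y):=\mathbb E[(y^\top Ay)^2]=\mathbb E[(y^\top By)^2]+2\sigma_\varepsilon^2\|y\|^4-\sigma_\varepsilon^2\,\omega(y).$$
The first two terms on the right are $\mathcal G_V$-invariant. Denoting by a bar the average over $\mathcal G_V$, we get
$$\kappa-\bar\kappa=-\sigma_\varepsilon^2(\omega-\bar\omega).\tag{5.2}$$
An orthogonal matrix that preserves $\omega$ permutes its maximizers $\pm e_a$ on the unit sphere, so there are finitely many such matrices. Since $n-q\ge2$, the group $\mathcal G_V$ is infinite. Hence $\omega\ne\bar\omega$, and (5.2) gives $\sigma_\varepsilon$. This is the only step that uses $p\le n-2$.

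**Identifying $\sigma_\lambda$ and $FF^\top$.** We have $\mathrm{Tr}\,\Sigma=p\sigma_\lambda^2+n\sigma_\varepsilon^2$, which gives $\sigma_\lambda$. Then (5.1) gives $\Pi$, and the program (4.4) gives $FF^\top$. We thus know $S=(FF^\top)^{1/2}=M\,\mathrm{Diag}(s)M^\top$.

**Removing the random rotation.** Let $R\in O_n$ have a density proportional to $\exp\langle S,R\rangle$, and let $U$ be uniform on $\mathcal G_V$, with $R,U,\lambda$ independent. Then $RM$ is distributed as $X$, and $RU$ as $R$. Therefore $B$ is distributed as $R(B_1+B_2)R^\top$, where
$$B_1=\sum_{i\le q}\lambda_im_im_i^\top,\qquad B_2=\sum_{q<i\le p}\lambda_i(Um_i)(Um_i)^\top.$$
Viewing matrices as tensors of order two, we obtain
$$\mathbb E[B^{\otimes j}]=\mathbb E[R^{\otimes2j}]\;\mathbb E[(B_1+B_2)^{\otimes j}].\tag{5.3}$$
The noise distribution is now known, so the left-hand sides for $j\le k$ are computed recursively from the moments of $A$. The operator $\mathbb E[R^{\otimes2j}]$ depends only on $S$. By Lemma C.3, it is injective on $\mathcal G_V$-invariant tensors, and $\mathbb E[(B_1+B_2)^{\otimes j}]$ is such a tensor. This tensor is thus determined. Projecting it on $V^{\otimes2j}$ and on $(V^\perp)^{\otimes2j}$ gives $\mathbb E[B_1^{\otimes j}]$ and $\mathbb E[B_2^{\otimes j}]$.

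**Identifying $F$ and $\mu$.** The mean of $B_1$ and its covariance divided by $\sigma_\lambda^2$ are
$$\Lambda=\sum_{i\le q}\mu_im_im_i^\top,\qquad\Omega=\sum_{i\le q}m_i^{\otimes4}.$$
The vectors $\pm m_i$, $i\le q$, are the only unit vectors $y$ with $\langle\Omega,y^{\otimes4}\rangle=1$. They give $s_i=m_i^\top Sm_i$ and $\mu_i=m_i^\top\Lambda m_i$. This proves conditions 1 and 2. Next, $\mathbb E\,\mathrm{Tr}(B_2^j)=\sum_{i>q}\mathbb E[\lambda_i^j]$, and $\mathbb E[\lambda_i^j]$ is a known monic polynomial of degree $j$ in $\mu_i$. Condition 3 follows by induction on $j$.

**Converse.** Under conditions 1 and 2, the distributions of $R$, $B_1$ and $\varepsilon$ are the same for both parameters. The vectors $(Um_i)_{i>q}$ form a uniform frame of $V^\perp$. Hence $\mathbb E[B_2^{\otimes j}]$ is a symmetric polynomial of degree at most $j$ in $(\mu_i)_{i>q}$, with the same coefficients for both parameters. It is therefore a function of the first $j$ power sums. Since $B_1$ and $B_2$ are independent, condition 3 and (5.3) conclude the proof. □

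**Corollary 5.2.** *Let $p\le n-2$, and suppose that exactly $r$ of the $p$ concentrations vanish. The moments up to order $\max(2,r)$ determine $\theta$ up to relabeling. If the $r$ corresponding values $\mu_i$ are distinct, no smaller order suffices.*

*Proof.* The first $r$ power sums determine $r$ numbers up to order. If these numbers are distinct, a small change in the constant term of the monic polynomial having them as roots keeps the roots real and preserves the first $r-1$ power sums. Finally, $\mathbb E[A]$ does not depend on $\sigma_\lambda$. □

**Remark 5.3.** The case $k=2$ uses no Gaussian assumption. Besides the independence of $X,\lambda,\varepsilon$, it only uses the means and covariances of $\lambda$ and $\varepsilon$. With positive concentrations, $\theta$ thus remains identifiable when these two distributions are otherwise unknown.

**Remark 5.4.** The likelihood formulas of [12] are written with the Frobenius norm, which on symmetric matrices corresponds to an orthogonally invariant noise. For that noise, every step above holds except the identification of $\sigma_\varepsilon$, so Theorem 5.1 holds with $\sigma_\varepsilon$ known. For either Gaussian noise and every $p<n$, one additional scalar moment can replace this step. With $a=\mathrm{Tr}\,A-\mathbb E\,\mathrm{Tr}\,A$, we have
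$$\tfrac n2\,\mathrm{Cov}(a^2,\|A\|^2)-\mathbb E[a^2]^2=p(n-p)\sigma_\lambda^4,\qquad\mathbb E[a^2]=p\sigma_\lambda^2+n\sigma_\varepsilon^2.$$
Indeed, $A$ is Gaussian given $X$, and $a$ is independent of $X$. The covariance above thus equals $2\|\sigma_\lambda^2XX^\top+\sigma_\varepsilon^2I_n\|^2$, which does not depend on $X$.

## 6. Convergence rate of the moment estimator

For group-action models with strong Gaussian noise, the sample complexity is governed by the first moment order that identifies the parameter [2, 5]; see also [4] for latent variable models. Theorem 5.1 supplies this order. To obtain a rate, we also need the inversion to be stable.

In this section, $p\le n-2$. We write $\nu=\sigma_\varepsilon^2$ and $\vartheta=(M,s,\mu,\sigma_\lambda^2)$, which ranges over the manifold
$$\Theta_+=\mathcal V_{np}\times(0,\infty)^p\times\mathbb R^p\times(0,\infty).$$
Let $d(\vartheta,\vartheta')$ be the smallest Euclidean distance between $\vartheta$ and a relabeling of $\vartheta'$. The map $\mathcal M(\vartheta,\nu)=(\mathbb E[A],\mathbb E[A^{\otimes2}])$ is smooth. It has the form $\mathcal M(\vartheta,0)+\nu\mathcal M_1$, with a constant $\mathcal M_1\neq0$.

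**Lemma 6.1.** *The differential of $\mathcal M$ is injective at every point of $\Theta_+\times(0,\infty)$.*

*Proof.* We denote by a dot the derivative along a tangent vector such that $\dot{\mathcal M}=0$, and follow the proof of Theorem 5.1.

The projector $P=MM^\top$ is the spectral projector of $\Sigma$ on its $p$ largest eigenvalues, which are separated from the others. Since $\dot\Sigma=0$, we get $\dot P=0$. The average over $\mathcal G_V$ depends smoothly on $P$, so (5.2) gives $\dot\nu=0$. By (5.1), the derivatives of $\sigma_\lambda^2$ and $\Pi$ vanish.

Let $T=FF^\top$. By (2.2), $\nabla^2\Phi(T)[\dot T,\dot T]=0$, so $\dot T\in\mathbb RI_n$ by Theorem 4.1. Differentiating $T=PTP$ gives $\dot T=P\dot TP$, hence $\dot T=0$. The formula $S=(T+I_n-P)^{1/2}-(I_n-P)$ then gives $\dot S=0$.

Since $\dot P=0$, the tensors $\dot\Lambda$ and $\dot\Omega$ belong to $V^{\otimes2}$ and $V^{\otimes4}$. We differentiate (5.3), in which $B_2=0$, for $j=1$ and $j=2$. Lemma C.3 gives $\dot\Lambda=0$, and then $\dot\Omega=0$. Contracting $\dot\Omega$ with $m_i^{\otimes3}$ yields $\dot m_i=0$. Finally, $\dot s_i=m_i^\top\dot Sm_i=0$ and $\dot\mu_i=m_i^\top\dot\Lambda m_i=0$. □

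Let $K\subset\Theta_+$ be compact, and let $A_1,\dots,A_N$ be independent observations. Set $\widehat{\mathcal M}=\frac1N\sum_l(A_l,A_l^{\otimes2})$. The *moment estimator* $(\hat\vartheta_N,\hat\nu_N)$ is a measurable minimizer of $\|\mathcal M(\vartheta,\nu)-\widehat{\mathcal M}\|$ over $K\times[0,\infty)$.

**Theorem 6.2.** *Let $\rho=\min\{1,(1+\sigma_\varepsilon^4)/N\}$. There are constants $c,C>0$, depending only on $n$, $p$ and $K$, such that for all $N\ge1$ and $\sigma_\varepsilon>0$:*

1. *The moment estimator satisfies $\sup_{\vartheta\in K}\mathbb E[d(\hat\vartheta_N,\vartheta)^2]\le C\rho$.*
2. *If $p\ge2$ and $K$ has a non-empty interior, every estimator $\hat T$ satisfies $\sup_{\vartheta\in K}\mathbb E\|\hat T-FF^\top\|^2\ge c\rho$. This holds even if $M$, $\sigma_\lambda$ and $\sigma_\varepsilon$ are known.*

Since $FF^\top$ is a Lipschitz function of $\vartheta\in K$ for the distance $d$, the minimax rate is $\rho$ under the assumptions of the second point.

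*Proof.* The second point is proved in Appendix B. For the first, we claim that there is a constant $L$ such that
$$d(\vartheta,\vartheta')\le L\,\|\mathcal M(\vartheta,\nu)-\mathcal M(\vartheta',\nu')\|\qquad\text{for all }\vartheta,\vartheta'\in K,\ \nu,\nu'\ge0.\tag{6.1}$$
The norm on the right depends on $\nu,\nu'$ only through $\nu-\nu'$, and it tends to infinity with $|\nu-\nu'|$, uniformly on $K$. We may thus restrict $\nu,\nu'$ to a compact interval of $(0,\infty)$.

If (6.1) failed, there would be two convergent sequences along which the ratio of this norm to $d$ tends to zero. Their limits have the same moments. By Theorem 5.1, the limits coincide after relabeling one sequence. By Lemma 6.1, $\mathcal M$ is bi-Lipschitz near the common limit, which is a contradiction.

By the definition of the estimator, (6.1) gives $d(\hat\vartheta_N,\vartheta)\le2L\|\widehat{\mathcal M}-\mathcal M(\vartheta,\nu)\|$. Moreover,
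$$\mathbb E\|\widehat{\mathcal M}-\mathcal M(\vartheta,\nu)\|^2\le\frac{\mathbb E\|A\|^2+\mathbb E\|A\|^4}{N}\le\frac{C(1+\sigma_\varepsilon^4)}N.$$
As $d$ is bounded on $K$, the result follows. □

## 7. Conclusion

For positive concentrations and $p\le n-2$, the matrix latent decomposition model is determined by its mean and covariance. The inversion starts from the covariance between a network and its trace, and recovers the concentrations through a concave program. It never samples the latent frames. It therefore avoids the multimodal conditional distribution which, as reported in [12], leads EM algorithms to underestimate the concentrations. The inequalities behind this result concern only the von Mises-Fisher distribution, and they apply equally to frames observed up to sign or through their span.

Several questions remain open. We do not know whether two moments always determine an unknown noise level when $p=n-1$, or when the noise is orthogonally invariant; Remark 5.4 uses one fourth-order statistic in these cases. We have not tracked the dependence of the constants of Theorem 6.2 on $n$ and $p$. We have not studied the cost of evaluating $\Phi$ and the operators in (5.3).

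## Appendix A. Reminders on the orthogonal group

**Normalizing constant.** For every $n\times n$ matrix $Y$, Theorem 7.4.1 of [15] states that
$$\int_{O_n}e^{\langle Y,Q\rangle}[\mathrm dQ]={}_0F_1(n/2;YY^\top/4).\tag{A.1}$$
The function ${}_0F_1(n/2;\cdot)$ is entire on symmetric matrices and invariant under orthogonal conjugation. Hence $\Phi$ is analytic in a neighborhood of $\mathcal S_n^+$.

**Spectral functions.** The gradient of $\Phi$ at $\mathrm{Diag}(t)$ is $\mathrm{Diag}(\nabla\phi(t))$. By [10], its Hessian at this point is
$$\nabla^2\Phi[H,H]=\sum_{i,j}(\partial_i\partial_j\phi)H_{ii}H_{jj}+\sum_{i\ne j}\gamma_{ij}H_{ij}^2.\tag{A.2}$$
Here $\gamma_{ij}=(\partial_i\phi-\partial_j\phi)/(t_i-t_j)$ if $t_i\neq t_j$, and $\gamma_{ij}=\partial_i^2\phi-\partial_i\partial_j\phi$ otherwise.

**Integration by parts.** For $a\ne b$, let $L_{ab}$ be the derivative at $u=0$ along $Q\exp\big(u(e_ae_b^\top-e_be_a^\top)\big)$. It acts by $L_{ab}Q_{ib}=Q_{ia}$ and $L_{ab}Q_{ia}=-Q_{ib}$, and it vanishes on the other columns. In particular, $L_{ab}h=s_bQ_{ba}-s_aQ_{ab}$. By invariance of the Haar measure, $\int L_{ab}f\,[\mathrm dQ]=0$ for every smooth $f$.

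## Appendix B. Proof of the minimax lower bound

We construct a curve of parameters with constant mean, and then apply the moment-matching method, as in [2, 5]. We write $\sigma=\sigma_\varepsilon$. The constants below depend neither on $\sigma$ nor on $N$.

**Part A.** Fix $M$ and $\sigma_\lambda$ so that $\vartheta\in K$ for all $(s,\mu)$ in an open subset of $\mathbb R^{2p}$. By Lemma 2.1, $\mathbb E[A]$ is diagonal in the basis $\bar M$, and its last $n-p$ eigenvalues are equal. It thus lies in a fixed space of dimension $p+1<2p$.

We apply the constant rank theorem at a point where $(s,\mu)\mapsto\mathbb E[A]$ has maximal rank. It gives a smooth curve $(s_u,\mu_u)$, $0\le u\le u_0$, with non-zero velocity, along which $\mathbb E[A]$ is constant. If $\dot s_0=0$, then (5.3) and Lemma C.3 give $\dot\mu_0=0$, a contradiction. After reducing $u_0$, the matrices $T_u=F_uF_u^\top$ therefore satisfy $\|T_u-T_0\|\ge cu$.

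**Part B.** Let $P_u$ be the distribution of $A$ along the curve. We show that
$$\mathrm{KL}(P_u\,\|\,P_0)\le Cu^2/(1+\sigma^4).\tag{B.1}$$
The latent pair $(X,\lambda)$ follows a smooth curve in an exponential family. Its Fisher information is bounded on $[0,u_0]$, and its divergence from the initial distribution is at most $Cu^2$. By data processing, (B.1) holds for bounded $\sigma$.

Let $Y$ be the vector of coefficients of $B-\mathbb E[B]$ on and above the diagonal. Since $\|Y\|\le\|\lambda\|+\|\mathbb E[B]\|$, there is $\sigma_0\ge1$ such that $\sup_u\mathbb E_u\exp(\|Y\|^2/\sigma_0^2)<\infty$. Let $\sigma\ge\sigma_0$. With respect to the standard Gaussian measure $\pi$, the coefficients of $(A-\mathbb E[A])/\sigma$ have density
$$\ell_u(y)=\mathbb E_u\exp\big(\langle y,Y\rangle/\sigma-\|Y\|^2/2\sigma^2\big).$$
As $Y$ is centered, Jensen's inequality gives $\ell_0\ge c$. For independent copies $Y,Y'$ with parameters $u,w$, we have $\int\ell_u\ell_w\,\mathrm d\pi=\mathbb E\exp(\langle Y,Y'\rangle/\sigma^2)$. Expanding the exponential yields
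$$\mathrm{KL}(P_u\,\|\,P_0)\le\int\frac{(\ell_u-\ell_0)^2}{\ell_0}\,\mathrm d\pi\le C\sum_{k\ge2}\frac{\|\mathbb E_uY^{\otimes k}-\mathbb E_0Y^{\otimes k}\|^2}{k!\,\sigma^{2k}}.$$
The derivative of $\mathbb E_wY^{\otimes k}$ in $w$ is the expectation of $Y^{\otimes k}$ times the latent score. By the Cauchy-Schwarz inequality, the $k$-th numerator is at most $Cu\int_0^u\mathbb E_w\|Y\|^{2k}\,\mathrm dw$, with $C$ independent of $k$. The sum is thus at most
$$Cu^2(\sigma_0/\sigma)^4\sup_w\mathbb E_w\exp(\|Y\|^2/\sigma_0^2),$$
which proves (B.1).

**Part C.** Take $u=c_0\sqrt\rho$ with $c_0$ small. By (B.1), the divergence between $P_u^{\otimes N}$ and $P_0^{\otimes N}$ is at most $1/2$. By Pinsker's inequality and Le Cam's two-point bound ([21], Chap. 2), every estimator has a quadratic risk of at least $\|T_u-T_0\|^2/16\ge c\rho$ at one of the two parameters. □

## Appendix C. Lemmas

**Lemma C.1** (Equations for the principal minors). *The functions $\psi_I$ satisfy (3.1).*

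*Proof.* For $I=\varnothing$, the equation is immediate. Otherwise, let $U=Q_{II}$, which is invertible almost everywhere. Let $b\in I$ and $a\notin I$. The operator $L_{ab}$ replaces column $b$ of $U$ by $Q_{Ia}$. By Cramer's rule,
$$L_{ab}\Delta_I=\Delta_I\,(U^{-1}Q_{Ia})_b,\qquad L_{ab}^2\Delta_I=-\Delta_I.$$
We integrate $L_{ab}(e^hL_{ab}\Delta_I)$ and sum over $a$ and $b$:
$$|I|(n-|I|)\,\psi_I=\int e^h\sum_{b\in I,\,a\notin I}(s_bQ_{ba}-s_aQ_{ab})\,\Delta_I\,(U^{-1}Q_{Ia})_b\,[\mathrm dQ].$$
The rows of $Q$ are orthonormal, so $\sum_{a\notin I}Q_{Ia}Q_{Ia}^\top$ equals the identity minus $UU^\top$. The coefficient of $s_b$ in the sum is therefore
$$\Delta_I\,(U^{-1}-U^\top)_{bb}=\Delta_{I-b}-Q_{bb}\Delta_I.$$
By the Schur complement formula, the coefficient of $s_a$ is
$$-\Delta_I\,Q_{aI}U^{-1}Q_{Ia}=\Delta_{I+a}-Q_{aa}\Delta_I.$$
The integral thus equals $\sum_is_i\psi_{I\triangle i}-\mathcal E\psi_I$. □

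**Lemma C.2** (Factorization). *Identity (4.1) holds. For $t\in\mathbb R_+^n$, we have $\delta(t)>0$ if all $t_i$ are positive, and $\delta(t)=0$ otherwise.*

*Proof.* We write $k=|I|$. By parity, $\chi_I=\psi_I/s^I$ is entire, and (3.1) becomes
$$\big(\mathcal E+k(n-k+1)\big)\chi_I=\sum_{i\in I}\chi_{I-i}+\sum_{i\notin I}t_i\chi_{I+i}.\tag{C.1}$$
By induction on $k$, this gives $\chi_I(0)=(n-k)!/n!$.

Let $\eta_I=\chi_I-\sum_{j\notin I}\chi_{I+j}$ and $\mathcal D_k=\mathcal E+(k+1)(n-k)$. By (C.1), for $j\notin I$,
$$\begin{aligned}\mathcal D_k\chi_I&=(n-2k)\chi_I+\sum_{i\in I}\chi_{I-i}+\sum_{i\notin I}t_i\chi_{I+i},\\ \mathcal D_k\chi_{I+j}&=\chi_I+\sum_{i\in I}\chi_{I-i+j}+\sum_{i\notin I+j}t_i\chi_{I+i+j}.\end{aligned}$$
We subtract from the first line the sum over $j$ of the second. Since $\eta_{I-i}=\chi_{I-i}-\chi_I-\sum_{j\notin I}\chi_{I-i+j}$, we obtain
$$\mathcal D_k\eta_I=\sum_{i\in I}\eta_{I-i}+\sum_{i\notin I}t_i\eta_{I+i}.\tag{C.2}$$
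The initial values are $\eta_{[n]}(0)=1/n!$ and $\eta_I(0)=0$ for $I\ne[n]$. They determine the power series solution of (C.2), by induction on the degree and then on $k$.

Now let $J=[n]\setminus I$ and $l=n-k$, so that $(k+1)(n-k)=l(n+1-l)$. Equation (3.1) on $O_{n+2}$, at the point $(s,0,0)$, gives
$$\mathcal D_k(s^J\tilde\psi_J)=s^J\big(\mathcal E+l(n+2-l)\big)\tilde\psi_J=\sum_{i\in I}s^{J+i}\tilde\psi_{J+i}+\sum_{i\notin I}t_i\,s^{J-i}\tilde\psi_{J-i}.$$
The family $s^J\tilde\psi_J/n!$ thus solves (C.2), with the same initial values, and so it equals $\eta_I$. For $I=\varnothing$ and $I=[n]$, using $\chi_{\{j\}}=Zb_j$, this reads
$$Z\delta=\frac{s^{[n]}}{n!}\,\tilde\psi_{[n]},\qquad\psi_{[n]}=\frac{s^{[n]}}{n!}\,\tilde Z.$$
Combining the two identities gives (4.1).

The first identity shows that $\delta=0$ when some $s_i$ vanishes. The ratio $\tilde\psi_{[n]}/s^{[n]}$ equals $2/(n+2)!$ at the origin, so $\tilde\psi_{[n]}/\tilde Z$ is positive for small $s\in(0,\infty)^n$. By Corollary 3.2, it is positive on all of $(0,\infty)^n$, and so is $\delta$. □

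**Lemma C.3** (Injectivity of the averaged rotation). *Let $S\in\mathcal S_n^+$ have range $V$, and let $R\in O_n$ have a density proportional to $\exp\langle S,R\rangle$. For every non-zero $\mathcal G_V$-invariant tensor $\xi\in(\mathbb R^n)^{\otimes k}$, we have $\langle\xi,\mathbb E[R^{\otimes k}]\xi\rangle>0$.*

*Proof.* We write a Haar matrix as $R_1^\top R_2$, with $R_1,R_2$ independent Haar matrices. Then $\langle S,R_1^\top R_2\rangle=\langle R_1S^{1/2},R_2S^{1/2}\rangle$. Expanding the exponential gives
$$\int\langle\xi,R^{\otimes k}\xi\rangle\,e^{\langle S,R\rangle}[\mathrm dR]=\sum_{j\ge0}\frac1{j!}\Big\|\int(R^{\otimes k}\xi)\otimes(RS^{1/2})^{\otimes j}\,[\mathrm dR]\Big\|^2.$$
If $R_1S^{1/2}=R_2S^{1/2}$, then $R_1^\top R_2\in\mathcal G_V$. Hence $R^{\otimes k}\xi$ is a continuous function of $RS^{1/2}$, which ranges over a compact set. If the sum vanished, this function would be orthogonal to all polynomials in $RS^{1/2}$. It would then be zero by the Stone-Weierstrass theorem, which contradicts $\xi\ne0$. □

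## References

[1] E. Abbe, T. Bendory, W. Leeb, J.M. Pereira, N. Sharon and A. Singer, Multireference alignment is easier with an aperiodic translation distribution. *IEEE Trans. Inf. Theory* **65** (2019) 3565–3584.

[2] E. Abbe, J.M. Pereira and A. Singer, Estimation in the group action channel, in IEEE International Symposium on Information Theory (2018) 561–565.

[3] A. Anandkumar, R. Ge, D. Hsu, S.M. Kakade and M. Telgarsky, Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.* **15** (2014) 2773–2832.

[4] A. Balanov, T. Bendory and D. Edidin, Sample complexity of weak-signal latent-variable models. arXiv:2610.24770 (2026).

[5] A.S. Bandeira, J. Niles-Weed and P. Rigollet, Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* **2** (2019) 25–75.

[6] C. Benassi, B. Lees and D. Ueltschi, Correlation inequalities for the quantum XY model. *J. Stat. Phys.* **164** (2016) 1157–1166. Numbering follows arXiv:1510.03215.

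[7] J. Ginibre, General formulation of Griffiths' inequalities. *Commun. Math. Phys.* **16** (1970) 310–328.

[8] P. Groeneboom and D.R. Truax, A monotonicity property of the power function of multivariate tests. Report MS-R8406, CWI, Amsterdam (1984).

[9] C.G. Khatri and K.V. Mardia, The von Mises–Fisher matrix distribution in orientation statistics. *J. R. Stat. Soc. Ser. B* **39** (1977) 95–106.

[10] A.S. Lewis and H.S. Sendov, Twice differentiable spectral functions. *SIAM J. Matrix Anal. Appl.* **23** (2001) 368–386.

[11] C. Mantoux, B. Couvy-Duchesne, F. Cacciamani, S. Epelbaum, S. Durrleman and S. Allassonnière, Understanding the variability in graph data sets through statistical modeling on the Stiefel manifold. *Entropy* **23** (2021) 490.

[12] C. Mantoux, S. Durrleman and S. Allassonnière, Asymptotic analysis of a matrix latent decomposition model. *ESAIM: PS* **26** (2022) 208–242.

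[13] T. Matsuda, Stochastic monotonicity of noncentral Wishart eigenvalues. arXiv:2612.44485.

[14] A. Matsuo, Integrable connections related to zonal spherical functions. *Invent. Math.* **110** (1992) 95–121.

[15] R.J. Muirhead, Aspects of Multivariate Statistical Theory. Wiley, New York (1982).

[16] E.M. Opdam, Dunkl operators, Bessel functions and the discriminant of a finite Coxeter group. *Compos. Math.* **85** (1993) 333–373.

[17] S. Pal, S. Sengupta, R. Mitra and A. Banerjee, Conjugate priors and posterior inference for the matrix Langevin distribution on the Stiefel manifold. *Bayesian Anal.* **15** (2020) 871–908.

[18] M.D. Perlman and I. Olkin, Unbiasedness of invariant tests for MANOVA and other multivariate problems. *Ann. Stat.* **8** (1980) 1326–1341.

[19] D.St.P. Richards, Total positivity properties of generalized hypergeometric functions of matrix argument. *J. Stat. Phys.* **116** (2004) 907–922.

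[20] G.S. Sylvester, The Ginibre inequality. *Commun. Math. Phys.* **73** (1980) 105–114.

[21] A.B. Tsybakov, Introduction to Nonparametric Estimation. Springer, New York (2009).
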